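# Sharp Rates for the Frank-Wolfe Algorithm on the Max-Cut SDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Pham, Griggs and Saunderson solve the $n\times n$ Max-Cut semidefinite program (SDP) by applying the Frank-Wolfe method to an exact smooth reformulation. For diagonally dominant costs they prove relative error $O(n/t)$ after $t$ eigenvector computations, and they observe much faster convergence. We ask which properties of an instance determine the true speed. In the worst case the error is $\Theta(n/t)$, even when $t$ is far larger than $n$. Localization of eigenvectors forces $\Omega(n/\log n)$ exact eigenvector computations on a connected planar 3-regular graph, whatever the step sizes. On each fixed instance, however, the error is $O(t^{-2^d/(2^d-1)})$, where $d$ is the singularity degree of the optimal set (with an extra logarithm when $d=1$). For every $d$, an unweighted graph on $O(d)$ vertices has exactly this rate from every starting point.

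## 1. Introduction

Frank-Wolfe methods suit large semidefinite programs because each iteration needs only one extreme eigenvector. The resulting rank-one updates can be tracked in a sketch (Yurtsever et al., 2021) or a Gaussian sample (Shinde et al., 2021), so the matrix variable is never stored. The price is a large number of iterations.

**The Max-Cut SDP** Pham et al. (2023) smooth a formulation of Nesterov (2011) without changing its optimum. For diagonally dominant costs, Frank-Wolfe then has relative error $O(n/t)$. Their experiments show little dependence on $n$ and a decay close to $t^{-2}$, and they suggest that the analysis could be improved. This raises a structural question: what is it about a graph that makes this algorithm fast or slow?

The standard lower bound for Frank-Wolfe counts the atoms in an iterate (Jaggi, 2013). It says nothing once $t>n$. Nor does it explain a dependence on $n$ for connected graphs, where one eigenvector can cover every vertex.

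With scheduled step sizes, rates beyond $1/t$ are known for interior optima, for uniformly convex sets, and for polytopes under strict complementarity (Bach, 2021; Wirth et al., 2023a,b). Pokutta (2026) gives a recent account. Over unit-trace PSD matrices, line search converges linearly to a strictly complementary rank-one solution (Garber, 2019). For higher rank, the faster rates we know of concern modified algorithms. Garber (2016) obtains bounds of order $t^{-4/3}$ and $t^{-2}$ under strong convexity. Ding et al. (2020) and Garber (2025; 2026) obtain linear rates under quadratic growth, the last without strict complementarity. Quadratic growth can fail for the Max-Cut SDP.

### 1.1. Our Contributions

Our first contribution concerns the dimension. We construct connected planar 3-regular graphs on which each exact eigenvector reaches only $O(\log n)$ new vertices (Theorem 3.1). Constant accuracy then takes $\Omega(n/\log n)$ iterations, even with line search, away steps or full correction. We also show that the bound $O(n/t)$ is tight up to a constant factor for all $t$ beyond a constant multiple of $n$ (Theorem 3.3).

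Our second contribution concerns a fixed instance. We bound the rate by the singularity degree $d$, the number of facial reduction steps needed to reach the optimal set (Theorem 4.2). No regularity assumption is made. For the step size $2/(t+2)$ the rates are as follows.

| singularity degree | 1 | 2 | 3 | 4 | $d\ge2$ |
|---|---|---|---|---|---|
| error | $t^{-2}\log t$ | $t^{-4/3}$ | $t^{-8/7}$ | $t^{-16/15}$ | $t^{-2^d/(2^d-1)}$ |

Every entry is attained by an unweighted graph of bounded degree, for all large $t$, every starting point and every choice of eigenvectors (Theorem 4.5). Thus each instance beats $1/t$ by a power of $t$, but no single power works for all graphs.

## 2. Preliminaries

### 2.1. Notation and Terminology

We write $\operatorname{Diag}(y)$ for the diagonal matrix with diagonal $y$, $\circ$ for the entry-wise product, and $S[B]$ for a principal submatrix. Norms are Euclidean or spectral unless marked otherwise. A graph $G$ has adjacency matrix $M$ and Laplacian $L_G$. We write $a\lesssim b$ for $a=O(b)$. Implied constants are absolute in Section 3 and its proofs. In Section 4 and its proofs they may depend on the instance and the parameters, but not on $t$.

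### 2.2. Frank-Wolfe Algorithm

Let $C=A^TA$ with $A\in\mathbb R^{m\times n}$ and $\operatorname{diag}(C)>0$. The Max-Cut SDP and its dual are
$$F=\max\{\langle C,X\rangle: X\succeq0,\ \operatorname{diag}(X)=\mathbf 1\}=\min\{\langle\mathbf 1,z\rangle:\operatorname{Diag}(z)\succeq C\}.$$
Let $\mathcal P$ be the set of $m\times m$ PSD matrices of unit trace. Let $\mathcal B(P)=\operatorname{diag}(A^TPA)$, with adjoint $\mathcal B^\star(y)=A\operatorname{Diag}(y)A^T$. Fix $\alpha$ with $\alpha_i\ge\sqrt F/C_{ii}$, and put
$$f(x)=\sum_i h_i(x_i),\qquad h_i(s)=\begin{cases}\sqrt s& s\ge 1/(4\alpha_i^2),\\ \alpha_is+1/(4\alpha_i)&\text{otherwise.}\end{cases}$$
The algorithm maximizes $f$ over $\mathcal B(\mathcal P)$. Given $P_t\in\mathcal P$, set $x_t=\mathcal B(P_t)$ and $y_t=\nabla f(x_t)$. Let $u_t$ be a unit eigenvector of $\mathcal B^\star(y_t)$ for its largest eigenvalue $\sigma_t$, and update
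$$P_{t+1}=(1-\gamma_t)P_t+\gamma_tu_tu_t^T,\qquad \gamma_t=\frac{\ell}{t+\ell}.\tag{1}$$
Pham et al. take $\ell=2$, and we allow any $\ell\ge2$. Eigenvectors are exact throughout.

Write $v_t=A^Tu_t$, $q_t=\mathcal B(u_tu_t^T)$, $W_t=A^TP_tA$ and $Y_t=\operatorname{Diag}(y_t)$. The definition of $u_t$ gives
$$CY_tv_t=\sigma_tv_t,\qquad \sigma_tY_t^{-1}\succeq C.\tag{2}$$
The output $X_t$ is $4Y_tW_tY_t$ with its diagonal replaced by ones.

**Lemma 2.1** (Pham et al., 2023, Sections 3.2 and 4.1). *The maximum of $f$ over $\mathcal B(\mathcal P)$ is $f^*=\sqrt F$. The matrix $X_t$ is feasible and $\langle C,X_t\rangle\ge f(x_t)^2$. If $X$ is feasible with $\langle C,X\rangle>0$, then $P=AXA^T/\langle C,X\rangle$ lies in $\mathcal P$ and $f(\mathcal B(P))^2\ge\langle C,X\rangle$.*

**Error measures** Put $\Delta_t=f^*-f(x_t)$ and $\mathrm{err}_t=F-\langle C,X_t\rangle$, so that $\mathrm{err}_t\le2\sqrt F\Delta_t$. The gap is $g_t=\langle y_t,q_t-x_t\rangle\ge\Delta_t$. With $\mathcal M$ the curvature constant (Jaggi, 2013),
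$$\Delta_{t+1}\le\Delta_t-\gamma_tg_t+\mathcal M\gamma_t^2/2,\tag{3}$$
and hence $\Delta_t\lesssim\mathcal M/t$.

**Standard parameters** For diagonally dominant $C$, Pham et al. make two choices, and we call both *standard*. Their experiments use $\alpha_i=\sqrt{2\operatorname{tr}C}/C_{ii}$. Their main theorem runs the algorithm on $C+\operatorname{Diag}(\mu)$, with $\mu_i=2C_{ii}+2\operatorname{tr}(C)/n$ and $\alpha_i=\sqrt{6\operatorname{tr}C}/(C_{ii}+\mu_i)$. A diagonal shift does not change the error of a feasible matrix. When $C$ has constant diagonal, their Theorems 4.8 and 4.9 give $\Delta_t=O(n/t)f^*$ for both choices.

## 3. Dependence on the Dimension

### 3.1. Localization on Connected Graphs

For this result we allow more than (1). A *hull method* starts at $P_0=I/m$, as in the experiments of Pham et al. It then takes $P_t$ to be any convex combination of $P_0,u_0u_0^T,\dots,u_{t-1}u_{t-1}^T$. Proofs are deferred to Appendix A.

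**Theorem 3.1.** *For infinitely many $n$ there is a connected planar 3-regular graph $G$ on $n$ vertices with the following property. For $C=L_G/4$ we have $F\ge1.27n$, but every hull method with standard parameters satisfies*
$$\langle C,X_t\rangle\le n+O(t\log n)\qquad\text{for all }t\ge1 .$$

The graph is built from small rooted *caps*. To attach a cap to a vertex is to join that vertex to the root of a fresh copy. Cap 0 is $K_4$ with one edge subdivided, rooted at the new vertex. Cap 1 is a triangle, rooted at one vertex, with cap 0 attached to each of the other two. The *well* $H$ is a prism over a large even cycle of fixed length, with one edge $oo'$ removed.

Let $K$ be a large constant, and pad $b\in\{0,1\}^k$ with zeros to length $Kk$. The *decoy* for $b$ consists of a well, cap 0 attached to $o'$, and a path $o,p_1,\dots,p_{Kk}$ with cap $b_i$ attached to $p_i$. To form $G$, take all $N=2^k$ decoys and join their endpoints $p_{Kk}$ to distinct vertices of an $N$-cycle. Then $n=\Theta(N\log N)$.

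**Lemma 3.2.** *The least adjacency eigenvalues of any two decoys differ by $\Omega(N^{-4})$.*

This separation rules out resonance between unvisited decoys, so the eigenvectors discover them one at a time.

### 3.2. The Worst-Case Error

The factors $n$ and $1/t$ can also occur together. Appendix B contains the proof.

**Theorem 3.3.** *There is a constant $c>0$ with the following property. Let $M$ be the adjacency matrix of $n/5$ disjoint 5-cycles, let $T\ge n/c$, and consider the diagonally dominant cost $C=I-(cn/T)M$. Run (1) with $\ell=2$ and standard parameters, breaking ties so that each $v_t$ is supported on one component. Then $\mathrm{err}_T\ge c^2(n/T)F$.*

The tie-breaking condition holds whenever the oracle returns extreme points of $\mathcal B(\mathcal P)$. The proof uses the following fact, which we need again in Section 4.3.

**Lemma 3.4.** *Suppose $j\vartheta\notin\pi\mathbb Z$ for $j=1,\dots,4$. Let $\mathcal E_\vartheta\subset\mathbb R^5$ be the span of $(\cos a\vartheta)_{a=1}^5$ and $(\sin a\vartheta)_{a=1}^5$. A nonzero $w\in\mathcal E_\vartheta$ has at most one zero entry, and no three of its entries have the same square.*

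*Proof.* We have $w_a^2=r(1+\cos(2a\vartheta-\phi))$ for some $r>0$ and $\phi$. The five angles are distinct modulo $2\pi$. In one period the cosine takes each value at most twice, and takes $-1$ once. □

## 4. The Rate on a Fixed Instance

### 4.1. Singularity Degree

The dual optimum $z^*$ is unique, since $z^*=\operatorname{diag}(CX^*)$ for any optimal $X^*$. Put $Z=\operatorname{Diag}(z^*)$ and $V_1=\ker(Z-C)$. A feasible $X$ is optimal exactly when its range lies in $V_1$.

**Definition 4.1.** The *singularity degree* of $C$ is the least $d$ for which there are subspaces $V_1\supseteq\dots\supseteq V_d$ such that:

- for $j\ge2$, $V_j$ is the zero set in $V_{j-1}$ of a form $\sum_ic_iw_i^2$ that has $\sum_ic_i=0$ and is nonnegative on $V_{j-1}$;
- $V_d$ is the range of an optimal matrix.

This is the notion of Sturm (2000), applied to the optimal set. Facial reduction (Borwein & Wolkowicz, 1981) gives $d\le n$. The degree is unchanged by diagonal shifts. The case $d=1$ is strict complementarity, studied for this SDP by de Carli Silva and Tunçel (2019). Set
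$$\theta=2^{-d},\qquad\nu=\frac1{1-\theta},\qquad R(t)=\begin{cases}t^{-2}\log t& d=1,\ \ell=2,\\ t^{-\nu}&\text{otherwise.}\end{cases}$$

### 4.2. Bounding the Error

The results of this section are proved in Appendix C.

**Theorem 4.2.** *If $C$ has singularity degree $d$, then every run of (1) satisfies $\Delta_t\lesssim R(t)$ and $\mathrm{err}_t\lesssim R(t)$.*

This is a special case of a result about arbitrary linear images of $\mathcal P$.

**Theorem 4.3.** *Let $\mathcal B$ be any linear map into $\mathbb R^n$. Let $f$ be concave with Lipschitz gradient on $\mathbb R^n$, and strongly concave near a maximizer $x^*$ over $\mathcal B(\mathcal P)$. Put $N(b)=\langle b,x^*\rangle I-\mathcal B^\star(b)$. Suppose there are subspaces $\mathbb R^m=U_0\supseteq\dots\supseteq U_d$ and vectors $b_1=\nabla f(x^*),b_2,\dots,b_d$ such that:*

- *the quadratic form of $N(b_j)$ is nonnegative on $U_{j-1}$, with zero set $U_j$;*
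- *$U_d$ is the range of some $P^*\in\mathcal P$ with $\mathcal B(P^*)=x^*$.*

*Then (1) satisfies $\Delta_t\lesssim R(t)$.*

The idea is to measure the error modulo the directions of the optimal face, along which the iterates oscillate at scale $1/t$. The remaining error $E$ is charged only for the part of $u_t$ outside $U_d$, whose typical size is $O(E^\theta)$. This leads to $E\lesssim E^\theta/t$. We control the oscillation with a mean-square bound on the gap.

**Lemma 4.4.** *In the setting of Theorem 4.3, $\sum_{t=T}^{2T}g_t^2\lesssim1/T$.*

### 4.3. Graphs Attaining the Bound

We encode a linear system in a graph. It has five variables $\omega_1,\dots,\omega_5$ and three disjoint *chains*, indexed by $i=1,2,3$. Each chain has its own triples of variables $(p_j,p_j^+,p_j^-)$ for $1\le j\le d$. Writing $s_j=p_j^+-p_j^-$, the equations of chain $i$ are
$$\begin{gathered}p_1^+-p_1=0,\qquad p_1^--p_1=0,\\ p_j^++p_j^--2p_j-s_{j-1}=0\quad(2\le j\le d),\\ 2\omega_i+\omega_{i+1}+2\omega_{i+2}-s_d=0.\end{gathered}\tag{4}$$
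Represent each variable by a path on ten vertices with alternating signs. For each equation, and each variable occurring in it with coefficient $r$, choose $|r|$ unused vertices of sign $\operatorname{sgn}(r)$ from that variable's path. Make all the vertices chosen for the equation into a clique. The resulting graph $G_d$ is simple and connected, with $90d+50$ vertices and maximum degree at most 8.

Passing a square-root error down a chain is the mechanism in the examples of Sturm (2000) and, for matrix completion, Tanigawa (2017). Here we must also show that the algorithm cannot avoid exciting the chain. This is the role of the $\omega_a$, and the proof is in Appendix D.

**Theorem 4.5.** *Let $C=L_{G_d}/4+\operatorname{Diag}(\mu)$ with $\mu\ge0$. Then $C$ has singularity degree $d$. For every admissible $\alpha$, every $\ell\ge2$, every $P_0$ and every choice of eigenvectors, both $\Delta_t$ and $\mathrm{err}_t$ are $\Theta(R(t))$ as $t\to\infty$.*

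In particular, the logarithm for $d=1$ is necessary with steps $2/(t+2)$, and disappears with steps $3/(t+3)$.

## 5. Relation to the Experiments

Exact eigenvectors are permitted by the algorithm of Pham et al., so its guarantee cannot be improved without further assumptions on the instance or the eigensolver. We do not claim to explain their plots, which show a running minimum of the gap computed with an inexact Krylov solver. The constants in Theorem 4.2 are not uniform in $C$, and Theorem 3.3 shows that they cannot be. Finally, our lower bounds concern these Frank-Wolfe methods. Other methods solve the Max-Cut SDP to fixed accuracy in nearly linear time (Lee & Padmanabhan, 2020).

## A. Proofs for Section 3.1

Let $U$ be the set of vertices outside the wells. It can be partitioned into connected pieces of bounded size, each containing a triangle. Since $w^T(3I+M)w=\sum_{i\sim j}(w_i+w_j)^2$, there is an absolute constant $\eta>0$ with
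$$(3I+M)[U]\succeq2\eta I.\tag{5}$$
Let $\psi_0(\lambda)$ and $\psi_1(\lambda)$ be the root diagonal entries of $(\lambda I+M)^{-1}$ for the two caps. Direct elimination gives $\psi_0(3)=1/2$ and $\psi_1(3)=7/17$. Shrink $\eta$ so that $\lambda-\psi_b(\lambda)\ge2.45$ and $\psi_0(\lambda)-\psi_1(\lambda)\ge0.05$ on $[3-\eta,3]$.

Now choose $H$ with average degree at least $3-\eta/2$. Since $H$ is bipartite, the least adjacency eigenvalue $-\lambda(b)$ of each decoy satisfies $\lambda(b)\in[3-\eta/2,3]$.

*Proof of Lemma 3.2.* Fix $\lambda\in[3-\eta,3]$. Eliminating the path and its caps from $\lambda I+M$ produces the recursion
$$\phi_i=(\lambda-\psi_{b_i}-\phi_{i+1})^{-1},\qquad\phi_{Kk+1}=0 .$$
By induction, $1/3\le\phi_i\le0.52$ for $i\le Kk$. If $\phi_i'$ corresponds to a second string $b'$, then
$$\phi_i-\phi_i'=\phi_i\phi_i'\,(\psi_{b_i}-\psi_{b_i'}+\phi_{i+1}-\phi_{i+1}'),\qquad 1/9\le\phi_i\phi_i'\le0.28 .$$
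Backward induction gives $|\phi_i-\phi_i'|\le0.4(\psi_0-\psi_1)$ for all $i$. Apply the identity at the first position where the strings differ, and then at all earlier positions. This gives
$$|\phi_1-\phi_1'|\ge0.6\,(\psi_0-\psi_1)\,9^{-k}\gtrsim N^{-4}.$$

Let $\Lambda(s,s')$ be the largest eigenvalue of $-M[H]+se_oe_o^T+s'e_{o'}e_{o'}^T$. Taking the Schur complement onto the well shows that $\lambda=\lambda(b)$ solves $\lambda=\Lambda(\phi_1(\lambda),\psi_0(\lambda))$. The well is connected and bipartite, so the Perron-Frobenius theorem gives $\partial_s\Lambda\gtrsim1$ on $[0,1]^2$. The function $\Lambda$ is Lipschitz, and by (5) the functions $\phi_1'$ and $\psi_0$ are $\eta^{-2}$-Lipschitz in $\lambda$. Subtracting the equations for $b$ and $b'$ therefore gives
$$|\phi_1(\lambda(b))-\phi_1'(\lambda(b))|\lesssim|\lambda(b)-\lambda(b')|.\qquad\square$$

*Proof of Theorem 3.1.* The graph is connected, planar and 3-regular by construction. Counting its attaching edge, cap 0 has 8 edges and becomes bipartite after one deletion. Cap 1 has 20 edges and needs three deletions. These deletions make $G$ bipartite, so $F\ge\frac{17}{20}\cdot\frac{3n}2\ge1.27n$.

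The algorithm runs on the cost $(\beta I-M)/4$ with $\beta\in\{3,15\}$, and all $\alpha_i$ equal some $\bar\alpha=O(\sqrt n)$. Number the decoys $B_1,\dots,B_N$ so that their values $\lambda_j$ decrease. Let $\Omega_t$ consist of the $N$-cycle and the decoys $B_j$ with $j>t$. Put $\varepsilon=N^{-4}$. We claim that, for large $N$ and all $t\le N$,
$$|v_{s,i}|\le\varepsilon\qquad\text{for all }s<t,\ i\in\Omega_t.\tag{6}$$

The case $t=0$ is vacuous. Assume (6) for some $t<N$. Let $\pi$ be the weight of $P_0$ in $P_t$. The vector $x_0$ is constant, so $\nabla f(\pi x_0)=\bar y\mathbf 1$ for some $\bar y$. We have $y_t\le\bar y\mathbf 1$. Since $y_{t,i}^{-2}=\max\{\bar\alpha^{-2},4x_{t,i}\}$, (6) gives $\bar y/y_{t,i}=1+O(n\varepsilon^2)$ on $\Omega_t$.

Put $w=Y_tv_t/\bar y$ and $\lambda=4\sigma_t/\bar y-\beta$. Both $\|w\|$ and $\sigma_t/\bar y$ are $O(1)$. By (2),
$$S:=4\sigma_tY_t^{-1}-\beta I+M=\lambda I+M+D\succeq0,\qquad Sw=0,$$
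where $D$ is diagonal and nonnegative, with $D_{ii}=O(n\varepsilon^2)=o(N^{-4})$ on $\Omega_t$. From $S[B_{t+1}]\succeq0$ we get $\lambda\ge\lambda_{t+1}-o(N^{-4})$. Hence (5) and Lemma 3.2 give
$$S[U]\succeq\eta I,\qquad S[B_j]\succeq\Omega(N^{-4})I\quad(j\ge t+2).$$

We now use a decay estimate in the style of Agmon (1982). Let $w^{(r)}$ be $w$ restricted to the vertices at distance at least $r$ from all wells. For $r\ge1$,
$$\eta\|w^{(r)}\|^2\le (w^{(r)})^TSw^{(r)}=-(w^{(r)})^TM(w^{(r-1)}-w^{(r)})\le3\|w^{(r)}\|\,\|w^{(r-1)}-w^{(r)}\|.$$
Thus $(1+\eta^2/9)\|w^{(r)}\|^2\le\|w^{(r-1)}\|^2$. For a large enough constant $K$, this gives $|w_i|\le N^{-9}$ on the cycle.

Each decoy is joined to the rest of $G$ by one edge, which ends on the cycle. So $\|S[B_j]\,w|_{B_j}\|\le N^{-9}$, and $\|w|_{B_j}\|=O(N^{-5})$ for $j\ge t+2$. Since $|v_{t,i}|\le2|w_i|$ on $\Omega_t$, this proves (6) for $t+1$.

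Finally, consider an edge $ij$ inside $\Omega_t$. By (6), $(W_t)_{ij}\ge-\pi x_{0,i}/\beta-\varepsilon^2$. Also $4\bar y^2\pi x_{0,i}\le1$ and $\bar y\le\bar\alpha$. Hence $(X_t)_{ij}\ge-1/3-O(n\varepsilon^2)$, and the edge contributes at most $2/3+O(n\varepsilon^2)$ to $\langle L_G/4,X_t\rangle$. There are $O(t\log n)$ other edges, each contributing at most 1. This proves the bound for $t\le N$. For $t>N$ it is trivial. □

## B. Proof for Section 3.2

*Proof of Theorem 3.3.* Suppose the claim fails along a sequence with $c\to0$. Then $n/T\to0$. Dividing the cost by 5 and multiplying $\alpha$ by $\sqrt5$ changes neither $P_t$ nor $X_t$. For both standard choices we may therefore assume that the algorithm runs on $I-\eta M$, with $\eta\le cn/T$ and $\alpha_i\ge\sqrt n$.

Let $\varphi=2\cos(\pi/5)$. On each component, $M+\varphi I$ is PSD with kernel $\mathcal E=\mathcal E_{4\pi/5}$, and this kernel is the range of a feasible matrix. So $\mathrm{err}_T=(cn/T)\langle M+\varphi I,X_T\rangle$, and failure of the claim implies $\langle M+\varphi I,X_T\rangle=o(n)$.

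The maximizer of $f$ is $x^*=(1+\varphi\eta)\mathbf 1/n$. By its optimality,
$$\sum_i\big[h_i(x_i^*)+h_i'(x_i^*)(x_{T,i}-x_i^*)-h_i(x_{T,i})\big]\le\Delta_T=o(\sqrt n).$$
Each bracket is a nonnegative convex function of $x_{T,i}$. It equals $\frac12\sqrt{x_i^*}\,(\sqrt{x_{T,i}/x_i^*}-1)^2$ when $x_{T,i}\ge1/(4n)$.

Unrolling (1) gives $nW_T=\sum_{s<T}a_sv_sv_s^T$ with $a_s=2n(s+1)/(T(T+1))$. These weights increase with $s$ and are all $o(1)$, and $\|v_s\|^2=1+O(\eta)$. Call $s$ *early* if $s+1<\sqrt c\,T$. Early steps have total weight $O(cn)$. Every other step has $\eta/a_s\le\sqrt c$.

A *visit* to a component is a step whose vector $v_s$ is supported there. Averaging the bounds above, we find a component $B$ on which
$$nx_{T}|_B\to\mathbf 1,\qquad \sum_{\text{early visits}}a_s\to0,\qquad\langle (M+\varphi I)[B],X_T[B]\rangle\to0 .$$
The first and third limits give $\sum_{\text{visits}}a_s\operatorname{dist}(v_s,\mathcal E)^2\to0$. Call a visit *good* if it is not early and $\operatorname{dist}(v_s,\mathcal E)\le\kappa$. Choose $\kappa\to0$ slowly enough that the remaining, *bad*, visits have total weight $o(1)$. Because the weights increase, the visits directly preceding bad ones also have total weight $o(1)$.

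Consider the last visits to $B$, of total weight between $0.3$ and $0.4$. They include two consecutive good visits $s<s'$. Let $\xi$ and $\xi'$ be the sums of $a_r\,v_r\circ v_r$ over the visits $r$ before $s$ and before $s'$. Their five entries lie in $[1/2,2]$. The vector $nx_s|_B$ is $\xi$ times a scalar that is at least 1, so $y_s|_B$ is proportional to $\xi^{-1/2}$.

By (2), $y_{s,i}\le\sigma_s$ and $|y_{s,i}/\sigma_s-1|\,|v_{s,i}|=O(\eta)$. By Lemma 3.4 and compactness, four entries of $v_s$ are bounded away from zero. Hence four entries of $\xi$ agree up to $O(\eta)$. The same holds for $\xi'$.

It follows that three entries of $\xi'-\xi=a_s\,v_s\circ v_s$ agree up to $O(\eta)=o(a_s)$. A limit point of $v_s$ is then a unit vector of $\mathcal E$ with three equal squares. This contradicts Lemma 3.4. □

## C. Proofs for Section 4.2

*Proof of Lemma 4.4.* We compare each iterate with earlier ones, as in the last-iterate analysis of Shamir and Zhang (2013). Put $a_t=g_t-\Delta_t\ge0$. Fix $s$ and let $D(x)=f(x_s)+\langle y_s,x-x_s\rangle-f(x)\ge0$. The affine part of $D$ is at most $f^*+a_s$ on $\mathcal B(\mathcal P)$. Together with (3), this gives
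$$D(x_{t+1})\le(1-\gamma_t)D(x_t)+\gamma_t(a_s-a_t)+\mathcal M\gamma_t^2/2 .$$
Since $D(x_s)=0$, summing yields
$$\sum_{t=s}^{s'}\gamma_t(a_t-a_s)\le\frac{\mathcal M}2\sum_{t=s}^{s'}\gamma_t^2 .\tag{7}$$

Summing (3) over $[T/2,T]$ shows that $a_{T_0}\lesssim1/T$ for some $T_0$ in that interval. From now on let $t$ range over $[T_0,2T]$, and let $\lambda\ge a_{T_0}$. Each maximal run of indices with $a_t>\lambda$ is preceded by an index $s$ with $a_s\le\lambda$. Applying (7) to each run gives
$$\sum_t(a_t-\lambda)_+\lesssim T^{-1}\,\#\{t:a_t>\lambda\}.$$
Integrate over $\lambda\ge a_{T_0}$ and write $\bar a_t=(a_t-a_{T_0})_+$. We obtain $\sum\bar a_t^2\lesssim T^{-1}\sum\bar a_t$, so Cauchy-Schwarz gives $\sum\bar a_t^2\lesssim1/T$. Finally, $g_t\le\bar a_t+O(1/T)$. □

### C.1. Proof of Theorem 4.3

Let $\Pi_j$ be the orthogonal projector onto $U_j$, and put $\tau_j(P)=\operatorname{tr}((I-\Pi_j)P)$. Let $\mathcal K$ be the image under $\mathcal B$ of the matrices in $\mathcal P$ with range in $U_d$, and let $\mathcal L=\operatorname{span}(\mathcal K-x^*)$. Since $P^*$ has range $U_d$, the point $x^*$ lies in the relative interior of $\mathcal K$. For $P\in\mathcal P$ we have $\langle N(b),P\rangle=\langle b,x^*-\mathcal B(P)\rangle$, so every $b_j$ is orthogonal to $\mathcal L$.

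The next lemma is the error bound argument of Sturm (2000), carried out modulo $\mathcal L$.

**Lemma C.1.** *Let $P\in\mathcal P$, let $\tilde x\in\mathcal B(P)+\mathcal L$ be close enough to $x^*$, and put $E=f^*-f(\tilde x)$. Then $E\gtrsim\|\tilde x-x^*\|^2$ and $\tau_d(P)\lesssim E^{2\theta}$.*

*Proof.* Strong concavity gives $E\ge\langle N(b_1),P\rangle+c\|\tilde x-x^*\|^2$ for some $c>0$. This proves the first claim and $\tau_1(P)\lesssim E$. For $j\ge2$ we have $\langle N(b_j),P\rangle=\langle b_j,x^*-\tilde x\rangle\lesssim\sqrt E$. Since $P\in\mathcal P$, we also have $\|P-\Pi_{j-1}P\Pi_{j-1}\|_F\lesssim\sqrt{\tau_{j-1}(P)}$. Therefore
$$\tau_j(P)-\tau_{j-1}(P)\lesssim\langle N(b_j),\Pi_{j-1}P\Pi_{j-1}\rangle\lesssim\sqrt E+\sqrt{\tau_{j-1}(P)} .$$
By induction, $\tau_j(P)\lesssim E^{2^{1-j}}$. □

**A recursion modulo the face** Let $r_t$ be the norm of the projection of $y_t$ onto $\mathcal L$. Since $x^*$ is in the relative interior of $\mathcal K$, there is $c>0$ with
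$$g_t\ge\langle y_t,x^*-x_t\rangle+\max_{x\in\mathcal K}\langle y_t,x-x^*\rangle\ge\Delta_t+cr_t.\tag{8}$$
The maximizer $x^*$ is unique, so $x_t\to x^*$ and $r_t\to0$. By local strong concavity, for all $t$ beyond some $t_0$ the function $f$ has a maximizer $\tilde x_t$ on $x_t+\mathcal L$. With $E_t=f^*-f(\tilde x_t)$, it satisfies
$$\|\tilde x_t-x_t\|\lesssim r_t,\qquad0\le\Delta_t-E_t\lesssim r_t^2 .\tag{9}$$

Define
$$\hat u_t=\Pi_du_t,\quad\delta_t=\|u_t-\hat u_t\|,\quad N_t=\sigma_tI-\mathcal B^\star(y_t)\succeq0,\quad e_t=\hat u_t^TN_t\hat u_t .$$
The point $\hat q_t=\mathcal B(\hat u_t\hat u_t^T+\delta_t^2P^*)$ lies in $\mathcal K$. It satisfies $\|q_t-\hat q_t\|\lesssim\delta_t$ and $\langle y_t,q_t-\hat q_t\rangle\ge e_t$.

Put $x'=(1-\gamma_t)\tilde x_t+\gamma_tx^*$ and $x''=x'+\gamma_t(q_t-\hat q_t)$. Then $x''\in x_{t+1}+\mathcal L$, so by concavity
$$f(\tilde x_{t+1})\ge f(x'')\ge f^*-(1-\gamma_t)E_t+\gamma_t\langle\nabla f(x''),q_t-\hat q_t\rangle .$$
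By (8) and (9), $\|\nabla f(x'')-y_t\|\lesssim g_t+\gamma_t$. Hence
$$E_{t+1}+\gamma_te_t\le(1-\gamma_t)E_t+O\big(\gamma_t(g_t+\gamma_t)\delta_t\big).$$
Let $\Gamma_t=\prod_{s=1}^{t-1}(1-\gamma_s)^{-1}=\Theta(t^\ell)$. Multiplying by $\Gamma_{t+1}$ and summing gives
$$T^\ell E_T+\sum_{t<T}t^{\ell-1}e_t\lesssim1+\Sigma(1,T),\qquad\Sigma(S,T):=\sum_{S\le t<T}t^{\ell-1}(g_t+\gamma_t)\delta_t.\tag{10}$$

Write $\tau(T)=\tau_d(P_T)$. Unrolling (1) gives
$$\sum_{t<T}t^{\ell-1}\delta_t^2\lesssim T^\ell\tau(T).\tag{11}$$
By Lemma 4.4, each dyadic interval below $T$ contributes $O(T^{\ell-2})$ to $\sum t^{\ell-1}(g_t+\gamma_t)^2$. So Cauchy-Schwarz yields
$$\Sigma(S,T)\lesssim T^{\ell-1}\sqrt{\tau(T)\log(2T/S)} .\tag{12}$$

**Solving the recursion** By Lemma C.1, $\tau(T)\lesssim E_T^{2\theta}$. If $d=1$ and $\ell=2$, then (10) and (12) give $E_T\lesssim T^{-2}+T^{-1}\sqrt{E_T\log T}$. Thus $E_T\lesssim R(T)$.

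In every other case $\nu<\ell$. Put $\Xi_T=\max_{t_0\le t\le T}t^\nu E_t$. Since $1+\theta\nu=\nu$, (12) gives $\Sigma(S/2,S)\lesssim\Xi_T^\theta S^{\ell-\nu}$ for $t_0\le S\le T$. Summing over dyadic intervals gives $\Sigma(1,T)\lesssim1+\Xi_T^\theta T^{\ell-\nu}$. Then (10) implies $\Xi_T\lesssim1+\Xi_T^\theta$, so $\Xi_T$ is bounded. We conclude that
$$E_T\lesssim T^{-\nu},\qquad\Sigma(1,T)\lesssim T^{\ell-\nu}\qquad(\nu<\ell).\tag{13}$$

**Returning to $\Delta_t$** If $cr_t\ge\mathcal M\gamma_t/2$, then (3) and (8) give $\Gamma_{t+1}\Delta_{t+1}\le\Gamma_t\Delta_t$. Otherwise (3) and (9) give $\Delta_{t+1}\lesssim E_t+\gamma_t^2\lesssim R(t)$. Since $t^\ell R(t)$ is increasing, induction yields $\Gamma_T\Delta_T\lesssim T^\ell R(T)$. □

### C.2. Proof of Theorem 4.2

Let $X^*$ be optimal with range $V_d$, and put $P^*=AX^*A^T/F$. Since $CX^*=ZX^*$, we have $x^*:=\mathcal B(P^*)=z^*\circ z^*/F$. As $z_i^*\ge C_{ii}$, we get $x_i^*\ge\alpha_i^{-2}$. So near $x^*$ the function $f$ equals $\sum_i\sqrt{x_i}$ and is strongly concave. Moreover $f(x^*)=\sqrt F$, so $x^*$ is a maximizer.

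We have $N(\nabla f(x^*))=\frac{\sqrt F}2(I-AZ^{-1}A^T)\succeq0$. The map $w\mapsto u=Aw/\sqrt F$ is a bijection from $V_1$ to the kernel of this matrix, with inverse $u\mapsto\sqrt FZ^{-1}A^Tu$. It satisfies
$$\mathcal B(uu^T)=x^*\circ w\circ w.\tag{14}$$
Take $U_j=AV_j$. If $\sum_ic_iw_i^2$ is the form defining $V_j$, let $b_j$ have entries $-c_i/x_i^*$. Then $\langle b_j,x^*\rangle=0$ and $u^TN(b_j)u=\sum_ic_iw_i^2$. Theorem 4.3 therefore applies, and $\mathrm{err}_t\le2\sqrt F\Delta_t$ finishes the proof. □

## D. Proofs for Section 4.3

### D.1. The Optimal Set

Let $S^*=\frac14\sum_J\mathbf 1_J\mathbf 1_J^T$, where $J$ runs over the path edges and the equation cliques. These partition the edges of $G_d$, so $C+S^*$ is diagonal. A vector in $\ker S^*$ alternates along each path, and so assigns a value to each variable. This identifies $\ker S^*$ with the solution space of (4).

Let $V_j$ consist of the solutions with $s_1=\dots=s_j=0$ in every chain. Then $V_1=\ker S^*$. On $V_{j-1}$ we have $(p_j^+)^2+(p_j^-)^2-2p_j^2=s_j^2/2$. Summing over the three chains gives a form as in Definition 4.1.

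Divide the vertices into *blocks*: one for each triple, and a block $B_\omega$ for the five $\omega_a$. The space $V_d$ is a direct sum over blocks. A triple $B$ contributes the vector $\chi_B$ whose three variables equal 1. The block $B_\omega$ contributes $\mathcal E_\vartheta$ with $\cos\vartheta=-1/4$, an angle to which Lemma 3.4 applies.

The sum of the outer products of the $\chi_B$ and of the cosine and sine vectors has unit diagonal and range $V_d$. By complementary slackness this matrix is optimal, and $Z=C+S^*$. Hence the singularity degree is at most $d$. We use the notation and results of Appendix C for this chain of subspaces.

### D.2. Eigenvectors Cannot Stay Near the Optimal Face

**Lemma D.1.** *For all large $T$, $\sum_{t=T}^{2T}e_t\gtrsim T^{1-\nu}$.*

*Proof.* We first rewrite $N_t$ in vertex coordinates. Put
$$k_{t,i}=z_i^*(1-z_i^*y_{t,i}/\sigma_t),\qquad Q_t(w,w')=\sum_ik_{t,i}w_iw_i',\qquad Q_t(w)=Q_t(w,w).$$
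For $w,w'\in V_1$, the identity $Cw=Zw$ gives
$$N_tAw=\sigma_tAZ^{-1}(k_t\circ w),\qquad(Aw')^TN_tAw=\sigma_tQ_t(w,w').$$
So $Q_t$ is positive semidefinite on $V_1$. Write $\hat u_t=A\hat w_t/\sqrt F$ with $\hat w_t\in V_d$. Then
$$e_t=\frac{\sigma_t}F\sum_BQ_t(\hat w_t|_B),\tag{15}$$
and every term is nonnegative. Since $G_d$ is connected, $C[B]\succ0$ for each block $B$. Therefore
$$\|k_t\circ w\|^2\lesssim\|N_tAw\|^2\lesssim Q_t(w)\qquad\text{for }w\in V_1\text{ supported on one block.}\tag{16}$$

For a block or a variable $I$, let $k_t(I)$ and $z^*(I)$ denote sums over its vertices. Let $\operatorname{avg}_I$ denote the $z^*$-weighted average over those vertices. For large $t$,
$$k_t(I)=z^*(I)\big(1-\lambda_tH_t(I)\big),\qquad\lambda_t=\frac{\sqrt F}{2\sigma_t},\qquad H_t(I)=\operatorname{avg}_I\sqrt{x^*/x_t}.\tag{17}$$
Each $k_t(B)$ is nonnegative, since it is either $Q_t(\chi_B)$ or the sum of $Q_t$ over the cosine and sine vectors. Their total is $F(1-\langle y_t,x^*\rangle/\sigma_t)\le Fg_t/\sigma_t$. Also $\sigma_t=g_t+f(x_t)/2=\sqrt F/2+O(g_t)$. Hence
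$$0\le k_t(B)\lesssim g_t,\qquad|H_t(B)-1|\lesssim g_t.\tag{18}$$

**Choosing a window** Put $\varepsilon=T^{-\nu}$, so that $1/T=\varepsilon^{1-\theta}$. Suppose the lemma fails. Then, along some sequence $T\to\infty$, the average of $e_t$ over $[T,2T]$ is $o(\varepsilon)$. By (11), the average of $\delta_t^2$ is $o(1)$.

Fix an integer $K$, to be chosen below. By Markov's inequality and Lemma 4.4, there is $t\in[T,3T/2]$ such that
$$g_t+g_{t+K}\le c_0/T,\qquad e_s=o(\varepsilon),\quad\delta_s=o(1)\quad(t\le s\le t+K),$$
with $c_0$ independent of $K$. The vector $k_s$ is a Lipschitz function of $x_s$ near $x^*$, so it varies by $O(1/T)$ over this window. In particular, $k_s(B)=O(1/T)$ throughout. By (14) and a first-order expansion,
$$H_{s+1}(I)-H_s(I)=-\tfrac{\gamma_t}2\big(\operatorname{avg}_I(\hat w_s\circ\hat w_s)-1+o(1)\big).\tag{19}$$

Pass to a subsequence along which $\hat w_{t+r}$ converges for each $0\le r<K$. Call the time $t+r$ *active* for $B$ if the limit is nonzero on $B$. Summing (19) and using (18) gives
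$$\sum_{s=t}^{t+K-1}\operatorname{avg}_B(\hat w_s\circ\hat w_s)\ge K-c_1-o(1).$$
Each term is at most $c_2$, and neither $c_1$ nor $c_2$ depends on $K$. Choose $K>c_1+c_2$. Then every block has at least two active times.

**Along a chain** We claim that, throughout the window,
$$|k_s(p_j)|\lesssim\varepsilon^{1-2^{1-j}}\qquad(2\le j\le d).\tag{20}$$
The right side exceeds $1/T$, so it suffices to prove this at one time. Let $B_j$ be the $j$th triple of the chain and let $s$ be active for it. By (15), $Q_s(\chi_{B_j})=o(\varepsilon)$. For $j=2$ the claim now follows from (16).

For $j\ge3$, let $b$ have $p_{j-1}^\pm=\pm1$, $p_j=-1$, and all other variables zero. It solves (4), and
$$Q_s(\chi_{B_j},b)=-k_s(p_j),\qquad Q_s(b)=k_s(B_{j-1})-k_s(p_{j-1})+k_s(p_j).$$
Cauchy-Schwarz for $Q_s$ and the induction hypothesis give
$$k_s(p_j)^2\lesssim\varepsilon\big(\varepsilon^{1-2^{2-j}}+|k_s(p_j)|\big),$$
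which implies (20).

**The last block** Let $\hat\omega_s\in\mathcal E_\vartheta$ be the $\omega$-part of $\hat w_s$. We claim that, throughout the window,
$$k_s(\omega_a)\,\hat\omega_{s,a}=o(1/T)\qquad(a=1,\dots,5).\tag{21}$$
For $d=1$ this follows from (15) and (16), since $\varepsilon=T^{-2}$.

For $d\ge2$, define $b^a$ as follows. Set $\omega_a=1$. In chain $i$, set $p_d^\pm=\pm c_{ia}/2$, where $c_{ia}$ is the coefficient of $\omega_a$ in the last equation of that chain. Set all other variables to zero. Then $b^a$ solves (4). Since $k_s(p_d^+)+k_s(p_d^-)=k_s(B_d)-k_s(p_d)$, the bound (20) gives
$$\sum_aQ_s(b^a)=k_s(B_\omega)+O(\varepsilon^{1-2\theta})=O(\varepsilon^{1-2\theta}).$$
Every term on the left is nonnegative. By Cauchy-Schwarz and (15),
$$\big(k_s(\omega_a)\hat\omega_{s,a}\big)^2=Q_s(\hat w_s|_{B_\omega},b^a)^2=o(\varepsilon^{2-2\theta})=o(T^{-2}),$$
which is (21).

Let $s<s'$ be the first two active times for $B_\omega$. By Lemma 3.4, (21) and (17), four of the five numbers $H_s(\omega_a)$ agree up to $o(1/T)$. The same holds at $s'$. So three of the differences $H_{s'}(\omega_a)-H_s(\omega_a)$ agree up to $o(1/T)$. By (19), these differences equal
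$$-\tfrac{\gamma_t}2\big(\hat\omega_{s,a}^2-(s'-s)+o(1)\big).$$
The nonzero limit of $\hat\omega_s$ therefore has three equal squares, contradicting Lemma 3.4. □

### D.3. Proof of Theorem 4.5

The upper bounds follow from Appendix C. For the lower bounds, we first show that
$$\tau(T)\gtrsim R(T)^{2\theta}.\tag{22}$$
Applying Lemma D.1 on disjoint, geometrically growing intervals gives $\sum_{t<T}t^{\ell-1}e_t\gtrsim T^\ell R(T)$.

Suppose $d=1$ and $\ell=2$. Since $N_tu_t=0$, we have $e_t=(u_t-\hat u_t)^TN_t(u_t-\hat u_t)\lesssim\delta_t^2$. So (22) follows from (11).

In the other cases, split $\Sigma(1,T)$ at $\kappa T$ for a constant $\kappa\in(0,1)$. By (10), (12) and (13),
$$T^{\ell-\nu}\lesssim1+(\kappa T)^{\ell-\nu}+T^{\ell-1}\sqrt{\tau(T)\log(2/\kappa)},$$
with an implied constant independent of $\kappa$. Taking $\kappa$ small gives $\sqrt{\tau(T)}\gtrsim T^{1-\nu}=R(T)^\theta$, which is (22).

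It remains to pass to the output $X_T$. For large $T$ we have $X_T=4Y_TW_TY_T$, so
$$P':=\frac{AX_TA^T}{\langle C,X_T\rangle}=\frac{4\,\mathcal B^\star(y_T)P_T\mathcal B^\star(y_T)}{\langle C,X_T\rangle}.$$
Lemma 2.1 gives $f^*-f(\mathcal B(P'))\lesssim\mathrm{err}_T\to0$. Hence Lemma C.1 gives $\tau_d(P')\lesssim\mathrm{err}_T^{2\theta}$.

Let $S=\lceil\kappa T\rceil$ for a new constant $\kappa$, and note that $P_T\succeq(\Gamma_S/\Gamma_T)P_S$. Put $y^*=\nabla f(x^*)$. The matrix $\mathcal B^\star(y^*)$ commutes with $\Pi_d$. It is positive definite on the range of $A$, which contains the range of $P_S$. Also $\|y_T-y^*\|\lesssim\sqrt{\Delta_T}\lesssim R(T)^\theta$. By (22), there are constants $c,c'>0$ independent of $\kappa$ with
$$\sqrt{\tau_d(P')}\gtrsim\kappa^{\ell/2}\big\|(I-\Pi_d)\mathcal B^\star(y_T)P_S^{1/2}\big\|_F\ge\kappa^{\ell/2}\big(cR(S)^\theta-c'R(T)^\theta\big).$$
Since $R(S)/R(T)\to\kappa^{-\nu}$, a small fixed $\kappa$ gives $\tau_d(P')\gtrsim R(T)^{2\theta}$. Therefore
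$$R(T)\lesssim\mathrm{err}_T\lesssim\Delta_T\lesssim R(T).$$
A singularity degree smaller than $d$ would give a faster rate by Theorem 4.2, so the degree is exactly $d$. □
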